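\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\declaretheorem[style=definition,title=Example,qed={$\triangle$}]{example}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\subheader}[1]{\vspace{0.15cm}\noindent\textit{#1}.}

\title{\bf Identifiability of Domain Latent Class Models:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain Latent Class Models (DLCMs) are categorical mixtures in which each class splits the items into independent groups. Bowers and Culpepper state that a DLCM is generically identifiable under an inequality on three blocks of items, and argue from Kruskal's theorem. We show that the statement is false as printed: it can fail when one block has exactly two response patterns and another has exactly as many patterns as there are classes. We prove it in every other case, with the same inequality and without citing any result on tensor decomposition. For models that share their three blocks, which is the case the original argument supports, the proof is about a page of linear algebra and has no exceptions.
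\end{abstract}

\noindent{\it Keywords:} Latent Class Model, Generic Identifiability, Local Dependence, Kruskal's Theorem

\section{Introduction}

\subsection{Problem Statement}

A latent class model describes categorical responses as a mixture of $C$ classes. In the Domain Latent Class Model (DLCM) of \citet{Bowers2022}, each class partitions the items into mutually independent groups called domains. The partitions are unknown, so the distribution of the responses has to identify them along with the probabilities.

The main theorem of that paper (Theorem~1; we refer to the arXiv text) asserts that this happens at almost every parameter value. Its principal hypothesis is that every allowed domain structure admits three conditionally independent blocks of items whose numbers of response patterns $\kappa_0,\kappa_1,\kappa_2$ satisfy
\begin{equation}\label{eq:K}
\min(\kappa_0,C)+\min(\kappa_1,C)+\min(\kappa_2,C)\geq 2C+2 .
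\end{equation}
The blocks may change from one structure to the next. A proof must therefore exclude two kinds of competing parameters: those whose blocks also fit the true structure, and those whose blocks cut through a true domain.

\subsection{Contribution to Past Work}

The standard treatment of the first kind of competitor is due to \citet{Allman2009}, and is followed by \citet{Marbac2014} and \citet{Bowers2022}. One shows that three matrices generically have maximal Kruskal rank and then applies the uniqueness theorem of \citet{Kruskal1977}. Nearly all of the difficulty lies in that theorem.

Its proofs are of several types. The first is combinatorial, and includes Kruskal's own and the concise proof of \citet{Rhodes2010}. The second, by \citet{Lovitz2023}, goes through a matroid splitting theorem. The third, by \citet{Blomenhofer2026}, studies varieties of low-rank contractions. The fourth, by \citet{Sivan2026}, is the closest to our work. Sivan contracts the tensor to a skew-symmetric matrix, contracts it again with a vector from the kernel of that matrix, and finds the terms as two-dimensional eigenspaces. The linear independence this requires is obtained from Lov\'asz's formula for generic sections of a family of subspaces.

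We make three contributions. First, we give a simpler argument for the first kind of competitor. We use Sivan's pair of matrices, and our Lemma~\ref{lem:unique} adapts Lemma~5.1 of that paper. The saving comes from two observations. Since probability vectors sum to one, the generic first contraction can be replaced by ordinary marginalization. The required independence can then be read off from one example in which every class answers deterministically. This removes Kruskal ranks, Kruskal's theorem and Lov\'asz's formula altogether. The proofs listed above establish Kruskal's criterion for individual tensors, which is more than generic identifiability needs.

Second, we show that the printed theorem is false for every $C\geq2$, so it cannot be proved exactly as stated. The counterexample moves the root of a latent tree, an ambiguity described by \citet{Zhang2004}. Third, we exclude the second kind of competitor for all block sizes except one boundary family, which contains the counterexample. We know of no earlier valid proof of this step.

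Some smaller ideas are also borrowed. Checking a generic property at a single point follows \citet{Allman2009}. Using deterministic classes for such a check, and recovering the domains from the class distributions, follow \citet{Bowers2022}. The tangent space in Lemma~\ref{lem:tangent} is that of \citet{Terracini1911}, and annihilating a chosen set of classes with a linear form is familiar from proofs of Kruskal's theorem. The diagonalization in Appendix~\ref{app:example} is the classical one \citep[see][]{Leurgans1993}.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:ident} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:example} gives the counterexample and Appendix~\ref{app:ident} gives the complete identifiability proof.

\section{Domain Notation}\label{sec:notation}

Items and classes are numbered from zero, and item $j$ takes $Q_j\geq2$ values. A \emph{domain structure} $\Delta$ gives, for each class $c$, a partition of the items into nonempty \emph{domains} $J(c,d)$. Different classes may have different partitions.

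A \emph{tripartition} divides the items into \emph{blocks} $J_0,J_1,J_2$. Block $k$ has $\kappa_k:=\prod_{j\in J_k}Q_j$ response patterns. We say that $\Delta$ \emph{respects} the tripartition if every domain of every class lies inside a block. Equivalently, the three blocks are independent within each class for all parameter values.

\subsection{Pattern Probabilities}

Class $c$ has weight $\pi_c$, and domain $J(c,d)$ has a probability vector $\theta_{cd}$ on its response patterns. The class distributions and the distribution of the responses are
\begin{equation*}
P_c=\bigotimes_d\theta_{cd},\qquad P=\sum_{c=0}^{C-1}\pi_cP_c .
\end{equation*}
For fixed $\Delta$, the pair $(\pi,\theta)$ ranges over a product of simplices. The terms `null' and `almost every' refer to Lebesgue measure on this product.

\begin{definition}
The vector $\theta_{cd}$ is \emph{Kronecker separable} if $J(c,d)$ splits into two nonempty sets of items that are independent under $\theta_{cd}$. Otherwise it is \emph{inseparable}.
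\end{definition}

Separability forces certain $2\times2$ minors to vanish, so almost every $\theta_{cd}$ is inseparable.

\begin{definition}
Given a tripartition, view $P$ as a $\kappa_0\times\kappa_1\times\kappa_2$ table. A \emph{decomposition} of $P$ is an expression
\begin{equation*}
P=\sum_{c=0}^{C-1}\pi_c\,x_c\otimes y_c\otimes z_c
\end{equation*}
with all $\pi_c>0$ and with probability vectors $x_c,y_c,z_c$ on the patterns of the three blocks.
\end{definition}

If $\Delta$ respects the tripartition and the weights are positive, then the classes of the DLCM form a decomposition.

\section{Identifiability}\label{sec:ident}

A DLCM is specified by the items, the number of classes $C$, and a collection of allowed domain structures.

\begin{definition}
A parameter $\omega=(\pi,\theta,\Delta)$ has a \emph{unique distribution} if every allowed $\omega'$ with the same $P$ agrees with $\omega$ after relabeling classes and domains. The DLCM is \emph{generically identifiable} if, for each allowed $\Delta$, almost every $(\pi,\theta)$ gives a unique distribution.
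\end{definition}

The competitor $\omega'$ need not be generic and need not have structure $\Delta$.

\begin{definition}
A tripartition is \emph{exceptional} if one block has exactly $2$ patterns and another block has exactly $C$ patterns.
\end{definition}

\begin{restatable}[Identifiability]{theorem}{restatemain}\label{thm:main}
The following conditions together imply that a DLCM is generically identifiable.
\begin{enumerate}[(i)]
\item Each allowed $\Delta$ respects some tripartition satisfying \eqref{eq:K}.
\item Only inseparable $\theta_{cd}$ are allowed.
\item Every class weight $\pi_c$ is positive.
\item The tripartitions in (i) can be chosen so that any exceptional one among them is respected by all allowed structures.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:ident}. Conditions (i)--(iii) are exactly those of \citet{Bowers2022}. Condition (iv) is automatic if $\Delta$ is known, or if one tripartition serves every allowed structure. It is also automatic if the inequalities in (i) are strict, if no item is binary, or if all items are binary and $C$ is not a power of two. However, it cannot be deleted.

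\begin{restatable}[Counterexample]{theorem}{restatecounter}\label{thm:counter}
For every $C\geq2$ there is a DLCM on four items that satisfies (i)--(iii) and has a nonempty open set of parameters without a unique distribution.
\end{restatable}

The proof is in Appendix~\ref{app:example}. The gap in the original argument is the claim, in Appendix~B.2 of \citet{Bowers2022}, that distinct structures give distinct distributions. Its proof assumes that equal mixtures have equal class distributions. Kruskal's theorem justifies this only when one tripartition serves both mixtures.

\section{Conclusion}\label{sec:conclusion}

When competing structures share a tripartition, generic identifiability follows from one deterministic example and a comparison of column spaces. When they do not, inequality \eqref{eq:K} still suffices except at exceptional tripartitions. A sampler that screens domain structures by \eqref{eq:K} can restore the guarantee by accepting only non-exceptional tripartitions. We have not classified which collections of structures remain identifiable when (iv) fails.

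\appendix

\section{Motivating Example}\label{app:example}

\begin{example}
Let $H$ and $H'$ be fair bits that agree with probability $3/4$. Let $X_0,X_1$ be noisy copies of $H'$ and let $X_2,X_3$ be noisy copies of $H$, each independently correct with probability $3/4$.

With $H$ as the class, the domains are $\{0,1\},\{2\},\{3\}$. The first domain has probabilities $\frac1{16}(7,3,3,3)$ in one class and $\frac1{16}(3,3,3,7)$ in the other, both inseparable. With $H'$ as the class, the same distribution has domains $\{0\},\{1\},\{2,3\}$. Each structure satisfies \eqref{eq:K} with $C=2$.
\end{example}

This ambiguity survives perturbation, and it occurs for any number of classes.

\restatecounter*

\begin{proof}
Let $Q_0=Q_2=2$ and $Q_1=Q_3=C$. Allow two structures: $\Delta$, with domains $\{0,1\},\{2\},\{3\}$ in every class, and $\Delta'$, with domains $\{0\},\{1\},\{2,3\}$ in every class. Their parameter spaces have the same dimension. In both cases the domains form a tripartition with $2$, $C$ and $2C$ patterns, so \eqref{eq:K} holds.

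Under $\Delta$, the probabilities of domain $\{0,1\}$ are described by the $C\times C$ matrices
\begin{equation*}
F_{cq}=P_c(X_1=q),\qquad T_{cq}=P_c(X_0=1,X_1=q).
\end{equation*}
Consider those of the form
\begin{equation}\label{eq:FT}
F=\Gamma B,\qquad T=\Gamma\diag(\alpha)B,
\end{equation}
where $\Gamma$ and $B$ are invertible with positive entries and unit row sums, and $\alpha_0,\dots,\alpha_{C-1}\in(0,1)$ are distinct.

This nonempty set is open. Indeed, $TF^{-1}=\Gamma\diag(\alpha)\Gamma^{-1}$ has simple real eigenvalues, so nearby parameters give nearby real eigenvalues $\alpha$ and a nearby eigenvector matrix $\Gamma$. Rescale the columns of $\Gamma$ by factors close to one so that $\Gamma\one=\one$, and put $B=\Gamma^{-1}F$. Then \eqref{eq:FT} holds, $B\one=\one$, and positivity persists.

Write $a_h=(1-\alpha_h,\alpha_h)$, and let $b_h$ be row $h$ of $B$. Let $u_c,v_c$ be the distributions of items $2,3$ in class $c$. Impose the further open conditions that the $u_c$ span $\mathbb R^2$, that the $v_c$ form a basis of $\mathbb R^C$, and that all $\pi_c>0$. Then
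\begin{align*}
P&=\sum_c\pi_c\Big(\sum_h\Gamma_{ch}\,a_h\otimes b_h\Big)\otimes u_c\otimes v_c\\
&=\sum_h a_h\otimes b_h\otimes\Big(\sum_c\pi_c\Gamma_{ch}\,u_c\otimes v_c\Big).
\end{align*}
The second line is a DLCM with structure $\Delta'$ and weights $\pi'_h=\sum_c\pi_c\Gamma_{ch}>0$. In each parenthesized table the coefficients are positive, the left factors span $\mathbb R^2$, and the right factors form a basis. Each table therefore has rank two and is inseparable. Both lines are allowed parameters, and their structures differ.
\end{proof}

\section{Identifiability}\label{app:ident}

A nonzero polynomial vanishes only on a null set. Applied to a minor, this gives the following principle.
\begin{quote}
$(*)$ Vectors that depend polynomially on the parameters, and are linearly independent at one parameter value, are linearly independent almost everywhere.
\end{quote}
We apply $(*)$ on the whole product of simplices, including boundary points and separable $\theta_{cd}$. In particular, under any $\Delta$ we may test with classes that are point masses on response vectors of our choice.

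In Sections~\ref{app:shared} and~\ref{app:cross}, fix a tripartition satisfying \eqref{eq:K}. The inequality forces $C\geq2$ and $\kappa_k\geq2$.

\subsection{Shared Tripartitions}\label{app:shared}

Given a decomposition, pad $x_c,y_c,z_c$ with zeros so that they all lie in $V=\mathbb R^{\kappa_0}\oplus\mathbb R^{\kappa_1}\oplus\mathbb R^{\kappa_2}$. The \emph{differences} of the decomposition are the $2C$ vectors $x_c-z_c$ and $y_c-z_c$. If $\eta\in V$ is orthogonal to them, then
\begin{equation*}
\lambda_c:=\eta^\top x_c=\eta^\top y_c=\eta^\top z_c .
\end{equation*}
In words, $\eta$ scores the three blocks so that they have the same mean within each class.

\begin{definition}
A decomposition is \emph{regular} if its differences are linearly independent and some $\eta$ orthogonal to them makes $\lambda_0,\dots,\lambda_{C-1}$ distinct.
\end{definition}

\begin{lemma}\label{lem:regular}
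If $\Delta$ respects the tripartition, then the decomposition formed by its classes is regular for almost every $(\pi,\theta)$.
\end{lemma}

\begin{proof}
It suffices to show, for each pair $c\neq c'$, that the differences together with $z_c-z_{c'}$ are independent almost everywhere. Then each equation $\lambda_c=\lambda_{c'}$ cuts out a proper subspace of the vectors $\eta$ orthogonal to the differences, and some $\eta$ avoids all of these subspaces. By $(*)$ we need one example for each pair. Label the pair $0,1$.

By \eqref{eq:K}, the numbers $s_k=C-\min(\kappa_k,C)$ sum to at most $C-2$. Choose disjoint sets $I_k\subseteq\{2,\dots,C-1\}$ with $|I_k|=s_k$, and make every class a point mass as follows. In block $k$, the classes outside $I_k$ take distinct patterns, and the classes in $I_k$ copy class $0$. A linear relation has the form
\begin{equation*}
t(z_0-z_1)+\sum_c(\alpha_cx_c+\beta_cy_c+\gamma_cz_c)=0,\qquad \alpha_c+\beta_c+\gamma_c=0 .
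\end{equation*}
Each class $c\geq2$ has at least two patterns used by no other class. Two of its coefficients vanish, and hence so does the third. Classes $0$ and $1$ share no pattern, so next $\alpha_0=\beta_0=\alpha_1=\beta_1=0$. Thus $\gamma_0=\gamma_1=0$ and $t=0$.
\end{proof}

Write $u\wedge v=uv^\top-vu^\top$. For $\eta\in V$, let $M_\eta$ be the linear map from tables to skew-symmetric matrices defined by
\begin{equation*}
M_\eta(x\otimes y\otimes z)=(\eta^\top z)\,x\wedge y+(\eta^\top x)\,y\wedge z+(\eta^\top y)\,z\wedge x .
\end{equation*}
For a decomposition of $P$, put $L_c=\spn(x_c-z_c,\,y_c-z_c)$ and
\begin{equation*}
A_c=(x_c-z_c)\wedge(y_c-z_c)=x_c\wedge y_c+y_c\wedge z_c+z_c\wedge x_c .
\end{equation*}
For the all-ones vector $\one$, and for any $\eta$ orthogonal to the differences, we get
\begin{equation}\label{eq:M}
M_{\one}(P)=\sum_c\pi_cA_c,\qquad M_\eta(P)=\sum_c\pi_c\lambda_cA_c .
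\end{equation}
Let $W$ have the differences as its columns, class by class, and let $S=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. For any scalars $t_c$,
\begin{equation}\label{eq:W}
\sum_ct_cA_c=W\diag(t_0S,\dots,t_{C-1}S)\,W^\top .
\end{equation}
When the differences are independent, $W^\top$ is onto, so this matrix has column space $\bigoplus_{t_c\neq0}L_c$.

\begin{lemma}\label{lem:unique}
If $P$ has a regular decomposition, then $P$ has no other decomposition, up to the order of the classes.
\end{lemma}

\begin{proof}
Take $\eta$ from the definition of regularity, and mark a second decomposition with primes. The column space of $M_{\one}(P)$ is $\bigoplus_cL_c$, of dimension $2C$. By \eqref{eq:M} it lies in the span of the $2C$ primed differences. These are therefore a basis of it, and so are orthogonal to $\eta$. Computing the column space of $M_\eta(P)-tM_{\one}(P)$ from each decomposition gives
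\begin{equation*}
\bigoplus_{\lambda_c\neq t}L_c=\bigoplus_{\lambda'_c\neq t}L'_c\qquad\text{for every }t\in\mathbb R .
\end{equation*}
Comparing dimensions, we may relabel so that $\lambda'_c=\lambda_c$. Intersecting over $t=\lambda_{c'}$ for all $c'\neq c$ gives $L_c=L'_c$. In the identity $\sum_c(\pi_cA_c-\pi'_cA'_c)=0$, the terms now have their columns in the independent spaces $L_c$. Hence $\pi_cA_c=\pi'_cA'_c$.

The $(0,1)$ and $(1,2)$ blocks of $\pi_cA_c$ are $\pi_cx_cy_c^\top$ and $\pi_cy_cz_c^\top$. The first has total $\pi_c$, row sums $\pi_cx_c$ and column sums $\pi_cy_c$. The second has column sums $\pi_cz_c$. So the two decompositions agree.
\end{proof}

\begin{corollary}\label{cor:shared}
Assume (ii) and (iii), and let $\Delta$ respect the tripartition. For almost every $(\pi,\theta)$, any $\omega'$ that has the same $P$ and whose structure respects the tripartition equals $(\pi,\theta,\Delta)$ up to relabeling.
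\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:regular} and~\ref{lem:unique}, after relabeling we have $\pi'_c=\pi_c$ and $P'_c=P_c$. Suppose a domain $E$ of class $c$ meets a domain $E'$ of that class under $\omega'$. Then $E\cap E'$ and $E\setminus E'$ are independent under $P_c$, so inseparability forces $E\subseteq E'$. By symmetry $E=E'$. Thus the domains agree, and so do the $\theta_{cd}$, which are marginals of $P_c$.
\end{proof}

This completes the proof for a known structure, and for any collection of structures with a common tripartition.

\subsection{Crossing Domains}\label{app:cross}

It remains to treat a true domain containing items $j,j'$ from different blocks. We first show that a small dependence between these items cannot be absorbed by moving the classes slightly. We then pass from this local fact to almost every parameter value.

Consider a decomposition in which all items are independent within every class. Let $\mathcal T$ be the span of the tables
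\begin{equation*}
x\otimes y_c\otimes z_c,\qquad x_c\otimes y\otimes z_c,\qquad x_c\otimes y_c\otimes z
\end{equation*}
over all classes $c$ and all vectors $x,y,z$. Form $D=\tilde x\otimes\tilde y\otimes\tilde z$ from $x_0\otimes y_0\otimes z_0$ by replacing the probability vectors of items $j$ and $j'$ with $(1,-1,0,\dots,0)$. Call the two blocks containing these items \emph{altered}. In an altered block the new factor is nonzero and sums to zero, so it is linearly independent of the old one.

\begin{lemma}\label{lem:tangent}
If the tripartition is not exceptional, then $D\notin\mathcal T$ for almost every choice of item probabilities.
\end{lemma}

\begin{proof}
Order the blocks so that $\kappa_0\geq\kappa_1\geq\kappa_2$. Put $a=\min(\kappa_0,C)$, $r=C-a+1$ and $m_k=\kappa_k-r$. Inequality \eqref{eq:K} gives
\begin{equation*}
m_1+m_2\geq a,\qquad m_1\geq m_2\geq C+1-\min(\kappa_1,C)\geq1 .
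\end{equation*}
If $m_2\geq2$, then $m_1m_2\geq m_1+m_2\geq a$. If $m_2=1$, then $\kappa_1\geq C$, whence $a=C$, $r=1$ and $\kappa_2=2$. The tripartition is not exceptional, so $\kappa_0,\kappa_1>C$. In this case swap blocks $0$ and $1$ if necessary to make block $1$ altered; either way $m_1\geq C$. So in all cases
\begin{equation}\label{eq:sizes}
m_1m_2\geq a,\quad\text{and some altered block }k\in\{1,2\}\text{ has }m_k\geq2 .
\end{equation}

Split the classes into a set $K$ of size $a-1$ and a set $I$ of size $r$. Put class $0$ in $K$ if block $0$ is altered, and in $I$ otherwise. We choose the probabilities of class $0$ first, then those of the rest of $I$, then those of the rest of $K$, each time outside a null set. Point masses span the space of tables on any set of items, and hence span every quotient of it. So by $(*)$, an independent list in such a space stays independent when we append vectors from newly chosen classes, provided the dimension leaves room.

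In block $0$, the $a\leq\kappa_0$ vectors $\tilde x$ and $x_c$ $(c\in K)$ are therefore independent. Choose a linear form $u$ with
\begin{equation*}
u(\tilde x)=1,\qquad u(x_c)=0\quad(c\in K).
\end{equation*}

In blocks $1$ and $2$, work in the space
\begin{equation*}
\big(\mathbb R^{\kappa_1}/\spn(y_c:c\in I)\big)\otimes\big(\mathbb R^{\kappa_2}/\spn(z_c:c\in I)\big),
\end{equation*}
which has dimension $m_1m_2\geq a$. If $0\in I$, then both blocks are altered and $m_1,m_2\geq1$, so $\tilde y\otimes\tilde z$ is nonzero here. If $0\in K$, then exactly one of the two blocks is altered. By \eqref{eq:sizes} its old and new factors remain independent in the quotient, while the unaltered factor remains nonzero. So $\tilde y\otimes\tilde z$ and $y_0\otimes z_0$ are independent here. In either case, appending the rest of $K$ shows that the $a$ vectors $\tilde y\otimes\tilde z$ and $y_c\otimes z_c$ $(c\in K)$ are independent. Hence some bilinear form $g$ satisfies $g(\tilde y,\tilde z)=1$ and
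\begin{equation*}
g(y_c,z_c)=0\quad(c\in K),\qquad g(y_c,\cdot)=0,\quad g(\cdot,z_c)=0\quad(c\in I).
\end{equation*}
The form $u\otimes g$ vanishes on $\mathcal T$ and equals one at $D$.
\end{proof}

The next proof turns Lemma~\ref{lem:unique} into a formula, using spectral projectors as in Algorithm~1 of \citet{Sivan2026}.

\begin{lemma}\label{lem:cross}
If the tripartition is not exceptional and $\Delta$ does not respect it, then for almost every $(\pi,\theta)$ the table $P$ has no decomposition.
\end{lemma}

\begin{proof}
Let items $j,j'$ from different blocks share a domain, say in class $0$. Write $\phi=(\pi,\theta)$, and let $Z$ be the set of $\phi$ for which $P$ has a decomposition. Apply Lemma~\ref{lem:regular} to the structure with one item per domain. Together with Lemma~\ref{lem:tangent}, it provides a positive $\phi^*\in Z$ at which all items are conditionally independent, the decomposition is regular, and $D\notin\mathcal T$. Let $U$ be the matrix of differences at $\phi^*$, and let $\eta^*$ witness regularity there.

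\subheader{A formula for the decomposition} For any $\phi$, define
\begin{gather*}
M=M_{\one}(P),\qquad G=U(U^\top MU)^{-1}U^\top,\\
\eta=\eta^*-GM\eta^*,\qquad N=M_\eta(P).
\end{gather*}
Let $\mu_0,\dots,\mu_{C-1}$ be the complex roots of the Pfaffian $\Pf\big(U^\top(tM-N)U\big)$, a polynomial of degree $C$ in $t$, and put
\begin{equation*}
B_c=\bigg(\prod_{c'\neq c}\frac{NG-\mu_{c'}\,\mathrm{Id}}{\mu_c-\mu_{c'}}\bigg)M .
\end{equation*}
Read $\hat\pi_c,\hat x_c,\hat y_c,\hat z_c$ from $B_c$ by the block sums that end the proof of Lemma~\ref{lem:unique}, and set $\hat P=\sum_c\hat\pi_c\,\hat x_c\otimes\hat y_c\otimes\hat z_c$. All of this is defined as long as
\begin{equation}\label{eq:denominators}
\det(U^\top MU),\qquad\prod_{c\neq c'}(\mu_c-\mu_{c'}),\qquad\prod_c\hat\pi_c
\end{equation}
are nonzero.

Suppose $\phi\in Z$ and $U^\top MU$ is invertible. In this paragraph $\pi_c,z_c,A_c,L_c,W$ refer to a decomposition of $P$. By \eqref{eq:M} and \eqref{eq:W}, $M=W\Pi W^\top$ with $\Pi=\diag(\pi_cS)$. So $U^\top W$ is invertible and $W^\top GW=\Pi^{-1}$, which gives $W^\top\eta=0$. Now \eqref{eq:M} yields $N=W\Lambda\Pi W^\top$, where $\Lambda$ is diagonal and lists each $\lambda_c=\eta^\top z_c$ twice. The Pfaffian equals $\det(U^\top W)\prod_c\pi_c(t-\lambda_c)$, so its roots are the $\lambda_c$. Also $NGW=W\Lambda$, so $NG$ acts on $L_c$ as the scalar $\lambda_c$. If the roots are distinct, it follows that $B_c=\pi_cA_c$, and the formula returns the decomposition.

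Thus $\hat P=P$ at every point of $Z$ where the formula is defined. It is defined at $\phi^*$, because $\eta=\eta^*$ there.

\subheader{Differentiating the formula} The entries of $\hat P$ and the quantities \eqref{eq:denominators} are rational in $\phi$ and the roots, and symmetric in the roots. They are therefore rational functions of $\phi$ alone. The quantities \eqref{eq:denominators} are nonzero at $\phi^*$, hence almost everywhere.

Suppose $Z$ is not null. Then the rational function $\hat P-P$ vanishes on a set that is not null, so it vanishes identically. Near $\phi^*$ the roots are simple, so they are real and smooth in $\phi$. Thus near $\phi^*$ we have $P=\sum_c\hat\pi_c\,\hat x_c\otimes\hat y_c\otimes\hat z_c$ with smooth factors. By the product rule, every directional derivative of $P$ at $\phi^*$ lies in $\mathcal T$.

But $j$ and $j'$ share a domain of class $0$. Perturbing the probabilities of that domain alone moves $P_0$ along the line $P_0+\varepsilon D$. The corresponding derivative of $P$ is $\pi_0D\notin\mathcal T$, a contradiction.
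\end{proof}

\begin{remark}
When \eqref{eq:K} is strict, one more deterministic example replaces both lemmas of this section. Say $j\in J_0$ and $j'\in J_1$. Let class $0$ be uniform on two response vectors that differ exactly at $j$ and $j'$. Since now $s_0+s_1+s_2\leq C-3$, there are disjoint sets $I_0,I_1,I_2\subseteq\{1,\dots,C-1\}$ of sizes $s_0+1$, $s_1+1$ and $s_2$. In block $k$, let the classes in $I_k$ copy the first response vector of class $0$, and give the other classes $c\geq1$ distinct unused patterns. As in Lemma~\ref{lem:regular}, these $C+1$ point masses have independent differences. So $M_{\one}(P)$ has rank at least $2C+2$ almost everywhere, whereas a decomposition would force rank at most $2C$.
\end{remark}

\subsection{Identifiability}

\restatemain*

\begin{proof}
Fix allowed structures $\Delta$ and $\Delta'$, possibly equal, and take the tripartition chosen for $\Delta'$ in (iv). If $\Delta$ respects it, Corollary~\ref{cor:shared} shows that for almost every $(\pi,\theta)$, any competitor with structure $\Delta'$ is a relabeling of $(\pi,\theta,\Delta)$. If $\Delta$ does not respect it, then it is not exceptional. A competitor with structure $\Delta'$ would give a decomposition of $P$, so by Lemma~\ref{lem:cross} almost every $(\pi,\theta)$ has no such competitor. There are finitely many structures $\Delta'$, and a finite union of null sets is null.
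\end{proof}

\end{document}
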